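# Bootstrap Ensembles for Epistemic Uncertainty in Singular Models: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Bates proved that a bootstrap ensemble consistently estimates Bayesian mutual information in regular classification models. We determine how far this extends when identifiability is dropped and the training algorithm is arbitrary. We study fixed, well-specified models under a compactness condition and a prior-mass condition. The ensembles have consistent mean predictions. They include the Dirichlet and multinomial bootstraps on finite input spaces and, under uniform integrability, the multinomial bootstrap on general ones.

Let $\bar I$ be the mutual information averaged over test inputs. Some ensemble estimates $\bar I$ with error $o_p(1/n)$ if and only if $n\bar I$ converges to a constant. Suppose further that the logits span a finite-dimensional space and the rescaled prior has a nondegenerate limit. Then some ensemble is correct up to a constant factor if and only if $n\bar I$ is asymptotically bounded by a constant. Exact estimation, constant-factor estimation only, and failure of both all occur. We exhibit tanh networks for which exact estimation is impossible, and deep leaky ReLU networks for which constant-factor estimation is impossible.

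## 1 Introduction

The mutual information (MI) between a test label and the model parameters is a standard measure of epistemic uncertainty. It is defined through a posterior, and in practice it is replaced by the disagreement within an ensemble. Jain and Bates [1] justify this substitution in two steps. They prove that the MI of a bootstrap ensemble of maximum likelihood estimates (MLEs), divided by the Bayesian MI, tends to one. They then observe that deep ensembles account for most of the bootstrap MI.

The first step assumes an identifiable model, which they list as a limitation for deep networks. It is unsurprising that the bootstrapped MLE can fail in a singular model. However, the target is a single number and the training algorithm is ours to choose. One could add a regularizer, change the optimizer, or tune the noise from the seeds until the ensemble has the right spread. We determine when any such repair exists.

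Our results concern the models and ensembles of Sec. 3.1, whose training algorithms may even know the prior and the true distribution.

- **Exact estimation:** A consistent estimator of the averaged MI exists exactly when the rescaled target $n\bar I$ is asymptotically deterministic. This is equivalent to a Bernstein–von Mises limit in function space (Theorem 3.1).
- **Estimation up to a constant factor:** For finite-dimensional logit spaces with a nondegenerate limiting prior, a constant-factor estimator exists exactly when $n\bar I$ is asymptotically bounded by a constant. A bagged posterior is then such an estimator (Theorem 3.2).
- **Neural networks:** Both obstructions occur in networks whose units are redundant for the true function. In one family, the estimator of [1] overestimates by an arbitrarily large factor with high probability (Sec. 4).

### 1.1 Illustration

Take two equally likely inputs, with binary labels whose log-odds are $\theta_1$ and $\theta_2$. Let the truth be $(0,0)$. For each prior below, $2n\bar I=V(z)+o_p(1)$, where $z\in\mathbb R^2$ is the standardized score.

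| Standard normal prior on | $V(z)$ | Best bootstrap ensemble |
|---|---|---|
| the plane | $2$ | exact |
| the half-plane $\theta_2\ge0$ | nonconstant, between $1$ and $2$ | constant factor only |
| an axis chosen by a fair coin | $1+\dfrac{z_1^2+z_2^2}{4\cosh^2((z_1^2-z_2^2)/4)}$ | no constant factor |

In the last row, the posterior is unsure which input carries a signal only within narrow bands around the diagonals. Resampling moves $z$ by a distance of order one, so no ensemble can resolve these bands.

## 2 Background

**Mutual Information:** For a random probability vector $g$, write $\mathrm{MI}(g)=\mathrm H(\mathbb Eg)-\mathbb E\,\mathrm H(g)$, where $\mathrm H$ is Shannon entropy. Given the data, the Bayesian MI $I(x)$ applies this functional to the prediction of a posterior draw at $x$. The bootstrap MI $I_b(x)$ applies it to the prediction of an ensemble member, with randomness from both resampling and seeds.

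**Bootstrap:** Example $i$ receives weight $w_i$, where $w$ is multinomial or $w/n$ is $\mathrm{Dir}(1,\dots,1)$. Algorithm 1 of [1] maximizes the weighted likelihood. We also use two ensembles built from the posterior under the weighted likelihood. A member of the *bagged posterior mean* outputs the mean logits, or any default value if the mean does not exist. A member of *BayesBag* [2] outputs one draw.

**Singular Models:** In an analytic model, the prior mass of parameters whose predictions are within $\varepsilon$ of the truth is of order $\varepsilon^{2\lambda}$, up to logarithms. The exponent $\lambda$ is the learning coefficient [3].

## 3 Theoretical Results

### 3.1 Problem Setup

Inputs lie in a compact metric space $\mathcal X$, and their law $P_X$ has full support. Labels lie in $\{1,\dots,K\}$. A model is a family of continuous logit functions $f_\theta:\mathcal X\to\mathbb R^K$, with coordinates summing to zero, together with a prior. The $n$ training examples are i.i.d., with label probabilities $p_0=\mathrm{softmax}(f_0)$ and $f_0=f_{\theta_0}$. Define the Fisher norm by
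$$Q_x(v)=\mathrm{Var}_{y\sim p_0(x)}\,v_y(x),\qquad |v|^2=\int Q_x(v)\,dP_X(x).$$
Let $\bar I$ and $\bar I_b$ be the $P_X$-averages of $I(x)$ and $I_b(x)$.

**Assumption 1.** The directions $(f_\theta-f_0)/|f_\theta-f_0|$ lie in a set $\mathcal K$ of unit vectors that is compact in the supremum norm and whose coordinate classes are $P_X$-Donsker.

**Assumption 2.** The prior mass $\pi(\varepsilon)$ of $\{|f_\theta-f_0|\le\varepsilon\}$ is positive for $\varepsilon>0$. For some $\kappa\ge0$ and every $t>0$, $\pi(t\varepsilon)/\pi(\varepsilon)\to t^\kappa$ as $\varepsilon\to0$.

Assumption 1 is automatic for finite $\mathcal X$. Both hold for analytic networks on boxes with smooth positive priors (Proposition 4.1).

Let $\mu_n$ be the prior law of $\sqrt n(f_\theta-f_0)$, divided by $\pi(n^{-1/2})$. A *tangent measure* is a subsequential vague limit of $\mu_n$. It is *flat* if it is a multiple of Lebesgue measure on a finite-dimensional linear subspace.

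An ensemble is *admissible* if its mean prediction tends to $p_0(x)$ in probability for every $x$, and it has one of the following types.

- **Type F (finite inputs).** The space $\mathcal X$ is finite and the weights are Dirichlet or multinomial. A member is any function of the weighted empirical distribution and a seed.
- **Type S (sampled examples).** A member draws a prescribed number of indices, at most $Bn$ for a constant $B$. The draws are i.i.d. from a probability vector that may be random but is independent of the data. The member is any function of the draws, the examples drawn, and a seed. We also require $nI_b(X)$ to be uniformly integrable, where $X\sim P_X$ is independent of the data.

Type S with $n$ uniform draws is the multinomial bootstrap.

### 3.2 Exact Estimation

**Theorem 3.1.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *Some admissible ensemble satisfies $n(\bar I_b-\bar I)\to0$ in probability.*
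2. *Every tangent measure is flat.*
3. *$n\bar I$ converges in probability to a constant.*

*If they hold, then $\kappa$ is an integer and the constant is $\kappa/2$. The bagged posterior mean, with either choice of weights, then satisfies $n(I_b(x)-I(x))\to0$ in probability for every $x$. If they fail, no admissible ensemble satisfies $I_b(x)/I(x)\to1$ in probability for every $x$.*

**Proof Sketch:** For a tangent measure $\mu$ and a score $z$, set
$$F(z)=\int e^{z(h)-|h|^2/2}\mu(dh),\qquad \nu_z(dh)=\frac{e^{z(h)-|h|^2/2}}{F(z)}\,\mu(dh).$$
Let $m(z)$ be the mean of $\nu_z$, and let $V(z)=\int|h-m(z)|^2d\nu_z$. Then $2n\bar I$ is asymptotic to $V$, which is the Laplacian of $\log F$. The bootstrap MI of any admissible ensemble is asymptotically a Gaussian smoothing, and hence an entire function of $z$. If the two agree, $\log F$ is entire with quadratic growth, which forces $\nu_0$ to be Gaussian. Appendix A contains the full proof.

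### 3.3 Estimation up to a Constant Factor

**Theorem 3.2.** *Suppose in addition that $\mathcal K$ spans a finite-dimensional space $\mathcal H$, that the tangent measure $\mu$ is unique, and that $\kappa>0$. The following are equivalent.*

1. *Some admissible ensemble and some $M<\infty$ satisfy $\mathbb P(M^{-1}\le\bar I_b/\bar I\le M)\to1$.*
2. *$V$ is bounded on $\mathcal H$.*
3. *$\mathbb P(n\bar I\le M')\to1$ for some $M'<\infty$.*

*If they hold, BayesBag achieves a constant factor with either choice of weights. They fail whenever the support of $\mu$ is not convex.*

**Proof Sketch:** A Gaussian smoothing has no narrow peaks, so any large value of $V$ must persist nearby. The scale invariance of $\mu$ turns a broad peak of height $\Lambda$ into a peak of height of order $\Lambda^2$ elsewhere. Repeating this contradicts the polynomial growth of $V$. Conversely, a bounded $V$ satisfies a Harnack inequality, so resampling changes it by at most a constant factor.

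## 4 Neural Network Examples

### 4.1 Analytic Networks

**Proposition 4.1.** *Let $\mathcal X$ and $\Theta$ be compact boxes. Suppose that $f_\theta(x)$ is analytic near $\mathcal X\times\Theta$ and not constant in $\theta$, and that the prior has a smooth positive density. Then Assumptions 1 and 2 hold with $\kappa=2\lambda$. Hence the conditions of Theorem 3.1 fail whenever $2\lambda$ is not an integer.*

For example, take log-odds $\sum_{i\le k}a_i\tanh(b_ix)$, with $x$ uniform on $[-1,1]$, parameters in $[-1,1]^{2k}$, and true log-odds zero. Aoyagi and Watanabe [4] showed that $\lambda=(j^2+j+k)/(4j+2)$, where $j=\lfloor\sqrt k\rfloor$. Thus
$$\kappa=j+\frac{k-j^2}{2j+1}.$$
If the width $k$ is not a perfect square, no admissible ensemble estimates the MI consistently.

### 4.2 Deep Leaky ReLU Networks

Let $\mathcal X$ consist of $N$ points whose linear span has dimension at least $(L+1)k$. Labels are binary. The model adds a correction $a^\top\Phi(x)$ to the true log-odds, as when one fine-tunes a predictor that is already correct.

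The feature map $\Phi$ has $L$ fully connected layers with activation $\sigma(t)=\max(t,\beta t)$, where $0<\beta<1$. Layer $l$ has at least $(L+1-l)k$ units, and the last has exactly $k$. The prior makes $a$ and all hidden weights and biases independent standard normals.

**Proposition 4.2.** *This model satisfies the assumptions of both theorems with $\kappa=k$.*

1. *No admissible ensemble satisfies $n(\bar I_b-\bar I)\to0$ in probability.*
2. *If $N$ exceeds the number of parameters, no admissible ensemble achieves a constant factor in the sense of Theorem 3.2.*
3. *If $L\ge2$ and the first layer has at least $N$ units, the bootstrapped MLE with either choice of weights satisfies, for every $t>0$,*
$$\limsup_n\mathbb P(\bar I_b/\bar I\le t)\le t\sqrt{k/N}.$$

## 5 Related Work

### 5.1 Bootstrap and Bayesian Inference

The agreement between the weighted likelihood bootstrap and the posterior in regular models goes back to Newton and Raftery [5]. Andrews [6] and Fang and Santos [7] show that the bootstrap can fail to estimate the sampling law of a given nonregular estimator. Our target is a scalar summary of the posterior, and our conditions are necessary over all admissible training algorithms.

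The closest precedent in method is Hirano and Porter [8], who derive impossibility results from the smoothness of Gaussian expectations. The semi-log-convexity of Gaussian smoothings is standard; see Eldan and Lee [9]. Recognizing a Gaussian through a zero-free transform is the classical argument behind Cramér's decomposition theorem.

### 5.2 Singular Learning Theory

Non-Gaussian posterior limits in analytic models are due to Watanabe [3]. Lemma A.1 is a function-space version of that theory, and the identity $\mathbb E|m(Z)|^2=\kappa$ used in Appendix A.6 is a form of his formula for the generalization error. Rügamer [10] studies the parameter uncertainty that remains in overparameterized networks after the function is identified.

### 5.3 Deep Ensembles

Dern et al. [11] and Young [12] exhibit particular training regimes in which ensemble disagreement differs from Bayesian uncertainty. Jiménez et al. [13] discuss the sources of uncertainty that ensembles omit. Our results identify when a discrepancy survives every admissible change to the training procedure.

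## 6 Discussion

### 6.1 Consequences for Deep Ensembles

An ensemble whose seeds sample the full-data posterior has the correct MI in every model. When the conditions of Theorem 3.1 fail, it must therefore disagree with every admissible bootstrap. Type S also covers deep ensembles trained by sampling with replacement for a bounded number of epochs, provided they meet its consistency and integrability conditions.

### 6.2 Limitations

The model is fixed as $n$ grows, and the examples place the truth at a singularity. Apart from Proposition 4.2(3), we do not quantify the probability of failure. The negative results do not cover Dirichlet-weighted losses on continuous inputs. No statement over all algorithms can hold there, because the weighted empirical distribution reveals the data and an algorithm could discard the weights.

### 6.3 Future Directions

We leave open the extension of Theorem 3.2 to infinite-dimensional logit spaces, and the best attainable factor when $V$ is bounded but nonconstant.

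## 7 Conclusion

Within our setting, the bootstrap guarantee of [1] extends exactly to models that are asymptotically Gaussian in function space. In finite dimensions, and under the assumptions of Theorem 3.2, a constant-factor guarantee extends exactly to models whose limiting posterior variance is bounded.

## A Proofs

### A.1 Notation and Standard Facts

Constants $C$ may change between lines. The cone $\mathcal C=\{rv:r\ge0,\ v\in\mathcal K\}$ is closed and locally compact, and $\|h\|_\infty\le C|h|$ on it.

Assumption 2 gives $\pi(2\varepsilon)\le C\pi(\varepsilon)$ for all $\varepsilon>0$. Hence $\mu_n(|h|\le t)\le Ct^C$ for $t\ge1$. Every subsequence therefore has a further subsequence with a vague limit $\mu$, and $\mu(|h|\le t)=t^\kappa$. We work along such a subsequence.

For $z\in C(\mathcal K)$, let $\|z\|$ be the supremum norm and set $z(rv)=rz(v)$. Identify $e\in\mathcal H=\mathrm{span}\,\mathcal K$ with $\langle e,\cdot\rangle\in C(\mathcal K)$. Put $V_x(z)=\int Q_x(h-m(z))\,d\nu_z$.

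The score in direction $v$ is $S_v(x,y)=v_y(x)-\sum_jp_{0,j}(x)v_j(x)$. For unit, Dirichlet or multinomial weights, define
$$Z_w(v)=\frac1{\sqrt n}\sum_iw_iS_v(X_i,Y_i),\qquad J_w(v)=\frac1n\sum_iw_iQ_{X_i}(v),$$
and $R_w=\|Z_w\|+\sqrt n\|J_w-1\|$. Write $Z_n$ for $Z_w$ with unit weights.

We use the following facts from [14, Lemma 2.3.11 and Theorems 2.10.6, 2.14.5, 3.6.13].

- The classes $\{S_v\}$ and $\{Q_\cdot(v)\}$ are bounded and Donsker. Every moment of the suprema of their empirical processes is bounded in the sample size.
- $Z_n$ converges in law in $C(\mathcal K)$ to a centered Gaussian $Z$ with covariance $\langle\cdot,\cdot\rangle$.
- Given the data, $Z_w-Z_n$ converges in law, in probability, to an independent copy $Z'$ of $Z$.

Let $\gamma$ be the law of $Z$. Its support $\mathcal S$ is a closed linear space containing $\mathcal H$.

All moments of $R_w$ are bounded in $n$. Indeed, write $w_i=\int_0^\infty1\{w_i>t\}\,dt$. Given $w$, Minkowski's inequality bounds the $L^q$ norm of $R_w$ by
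$$C_q\int_0^\infty\Big(\frac{\#\{i:w_i>t\}}n\Big)^{1/2}dt\le2C_q\Big(\frac1n\sum_i(1+w_i)^3\Big)^{1/2},$$
and the right side has bounded moments.

### A.2 Expansions of the Mutual Information

Let $\Pi_w$ be the law of $h=\sqrt n(f_\theta-f_0)$ under the weighted posterior.

**Lemma A.1.** *For large $n$, on the event $R_w\le n^{1/8}$, we have $\int|h|^4d\Pi_w\le C(1+\|Z_w\|)^4$. The mean of $\Pi_w$ and its $Q_x$-variance differ from $m(Z_w)$ and $V_x(Z_w)$ by $o_p(1)$, uniformly in $x$. The functions $m$, $V_x$ and $V$ are continuous, and*
$$|\log F(z)|+\int|h|^2d\nu_z\le C(1+\|z\|)^2.\tag{1}$$

*Proof.* Let $\ell(h)$ be the weighted log-likelihood ratio of $f_0+h/\sqrt n$ to $f_0$. It is concave and $\ell(0)=0$. At $h=rv$, the label probabilities change by factors $e^{O(r/\sqrt n)}$, and so do the variances that form its second derivative. Thus, on the stated event,
$$\ell(rv)=rZ_w(v)-(1+o(1))r^2/2$$
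uniformly over $v\in\mathcal K$ and $r\le n^{1/4}$.

Put $r_0=8(1+\|Z_w\|)$. Then $\ell(r_0v)\le-r_0(1+\|Z_w\|)$. By concavity, $\ell(h)\le-|h|(1+\|Z_w\|)$ for $|h|\ge r_0$. On the unit ball, which has $\mu_n$-mass one, $\ell\ge-(1+\|Z_w\|)$. Hence $d\Pi_w/d\mu_n\le e^{1-|h|}$ for $|h|\ge r_0$, which gives the moment bound.

If $Z_w\to z$, the expansion and this tail bound show that $\Pi_w\to\nu_z$ weakly and in moments. Tightness of $Z_w$ gives the assertions in probability. The same tail bound holds for $\nu_z$, which gives continuity and the moment part of (1). Finally, $e^{-1-\|z\|}\le F(z)\le Ce^{\|z\|^2}$. ∎

Let $\varphi(t,q)=t\log(t/q)-t+q$, so that $\mathrm{MI}(g)=\sum_y\mathbb E\varphi(g_y,\mathbb Eg_y)$. For $q$ bounded below,
$$\varphi(t,q)=\frac{(t-q)^2}{2q}+O(|t-q|^3).$$
If $g=\mathrm{softmax}(f_0+h/\sqrt n)(x)$, then
$$g_y=p_{0,y}(x)\big(1+S_h(x,y)/\sqrt n\big)+O(\|h\|_\infty^2/n).$$
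Softmax is also Lipschitz. Therefore $2n\,\mathrm{MI}(g)=\mathbb EQ_x(h-\mathbb Eh)+o(1)$, uniformly in $x$, whenever $\mathbb E\|h\|_\infty^4$ is bounded. Lemma A.1 gives
$$2nI(x)=V_x(Z_n)+o_p(1),\qquad 2n\bar I=V(Z_n)+o_p(1).\tag{2}$$

Now consider the two Bayesian ensembles of Sec. 2. The event $R_w>n^{1/8}$ has probability $O(n^{-2})$, so setting $h=0$ there changes $nI_b$ by $o_p(1)$. The errors in Lemma A.1 are dominated by a polynomial in $R_w$, so they vanish in $L^2$. The conditional limit of $Z_w-Z_n$ then gives, uniformly in $x$,
$$2nI_b(x)=\begin{cases}D_x(Z_n)+o_p(1)&\text{(bagged posterior mean)},\\ D_x(Z_n)+\mathbb E_{Z'}V_x(Z_n+Z')+o_p(1)&\text{(BayesBag)},\end{cases}\tag{3}$$
where $D_x(z)=\mathbb EQ_x\big(m(z+Z')-\mathbb Em(z+Z')\big)$.

For both ensembles, $n\sum_y(g_y-p_{0,y})^2$ has expectation at most $C(1+R_w)^8$ over the seed. Their means are therefore consistent. Since $\mathrm{MI}(g)\le\mathbb E\,\mathrm{KL}(g\|p_0)$, the variable $nI_b(X)$ is bounded in $L^2$. With multinomial weights, both ensembles are admissible.

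The next lemma replaces the MI of an arbitrary ensemble by an average over two members.

**Lemma A.2.** *Consider an admissible ensemble with $n\bar I_b$ tight, and let $g,g'$ be conditionally independent members. There is a function $0\le U_n(g,g')\le Cn$ such that $W_n=\mathbb E[U_n\mid\text{data}]$ satisfies*
$$W_n=2n\bar I_b+o_p(1),\qquad W_n\le Cn\bar I_b.$$

*Proof.* For $p=p_{0,y}(x)$, let $T(t)=\mathrm{sign}(t-p)\sqrt{\varphi(t,p)}$. Set
$$U_n=n\int\sum_y\big(T(g_y(x))-T(g'_y(x))\big)^2dP_X(x).$$
Then $W_n=2n\int\sum_y\mathrm{Var}\,T(g_y(x))\,dP_X$.

The map $s\mapsto T(s^2)$ is Lipschitz on $[0,1]$, uniformly in $x$ and $y$. Also, $\varphi(t,q)\ge(\sqrt t-\sqrt q)^2$. Thus $(T(t)-T(q))^2\le C\varphi(t,q)$, which proves the upper bound on $W_n$.

The function $T$ is smooth on $(0,1]$. The ratio $(T(t)-T(q))^2/\varphi(t,q)$ extends continuously to $[0,1]\times(0,1)$ and equals one at $q=p$. It therefore tends to one uniformly in $t$ as $q\to p$. For $q=\mathbb Eg_y$ near $p$, Taylor's theorem also gives
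$$|\mathbb ET(g_y)-T(q)|\le C\,\mathrm{Var}\,g_y\le CI_b(x).$$
Consistency of the ensemble mean now yields
$$\sum_y\mathrm{Var}\,T(g_y(x))=(1+o_p(1))I_b(x)+O_p(I_b(x)^2).$$
For type F, sum over $x$. For type S, integrate over $x$ using uniform integrability. ∎

### A.3 Every Admissible Ensemble Is a Gaussian Smoothing

**Lemma A.3.** *Suppose that an admissible ensemble satisfies, for some $0<a\le b$,*
$$aV(Z_n)-o_p(1)\le2n\bar I_b\le bV(Z_n)+o_p(1).$$
*There is $c<\infty$ such that, for every $z\in\mathcal S$ and every unit $e\in\mathcal H$, some entire function $\psi$ satisfies*
$$aV(z+se)\le\psi(s)\le bV(z+se),\qquad|\psi(s+it)|\le e^{ct^2}\psi(s)\qquad(s,t\in\mathbb R).\tag{4}$$

*Proof.* By Lemma A.2, the hypothesis also holds for $W_n$.

**Type S.** For two members, at least $n/2$ indices have sampling probability at most $4/n$ under both. Each such index is missed by all draws with probability at least $(1-4/n)^{2Bn}$. Put $\tau^2=e^{-8B}/4$. By McDiarmid's inequality, at least $\lfloor\tau^2n\rfloor$ indices are missed, except with exponentially small probability. Since $U_n\le Cn$, we may discard the exceptional event.

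Let $Z_n''$ be the contribution to $Z_n$ of the first $\lfloor\tau^2n\rfloor$ missed indices. Given the draws, it is independent of $(U_n,Z_n-Z_n'')$. Its law does not depend on the draws and converges to that of $\tau Z$.

Define
$$\rho_n(A)=\mathbb E[W_n;Z_n\in A]=\mathbb E[U_n;Z_n\in A].$$
By uniform integrability, these measures are bounded and tight, and a subsequential limit satisfies $aV\gamma\le\rho\le bV\gamma$. Up to vanishing mass, $\rho_n$ is a convolution with the law of $Z_n''$. The other factor is then also tight. Thus $\rho=\rho'*\mathrm{Law}(\tau Z)$ for a finite positive measure $\rho'$.

Write $e=\sum_jc_jv_j$ with $v_j\in\mathcal K$. For $u\in C(\mathcal K)$, put $u[e]=\sum_jc_ju(v_j)$ and $u^\perp=u-u[e]e$. Then $Z[e]$ is standard normal and independent of $Z^\perp$. After translating $s$, we may assume that $z[e]=0$.

Let $O$ be a ball around $z$, so that $\mathbb P(Z^\perp\in O)>0$. The measure $A\mapsto\rho(u^\perp\in O,\ u[e]\in A)$ is a convolution with $\mathcal N(0,\tau^2)$. Divide its density by $\mathbb P(Z^\perp\in O)$ and by the standard normal density. The result has the form
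$$\psi_O(s)=e^{s^2/2}\int e^{-(s-r)^2/(2\tau^2)}\rho_O(dr),$$
with $\rho_O$ finite and positive. It is entire and satisfies the second inequality in (4) with $c=(\tau^{-2}-1)/2$. On the real line, it lies between $a$ and $b$ times $\mathbb E[V(Z^\perp+se)\mid Z^\perp\in O]$. Shrink $O$ to $z$ and apply Montel's theorem.

**Type F.** Index the input-label pairs by $j$, with probabilities $P_j$ and counts $n_j$. The vector $\eta_j=(n_j-nP_j)/\sqrt{nP_j}$ is asymptotically standard normal on $\Omega=\{\eta:\sum_j\sqrt{P_j}\eta_j=0\}$. The map $v\mapsto(\sqrt{P_j}S_v(j))_j$ embeds $\mathcal H=\mathcal S$ isometrically in $\Omega$. Under this embedding, $Z_n$ is the projection $P_{\mathcal H}\eta$.

Given the counts, the weighted empirical distribution $u$ is Dirichlet or rescaled multinomial. Let $k_0$ be this law with each $n_j$ replaced by $nP_j$. The density of $u$ relative to $k_0$ is
$$\exp\big(\langle\zeta,\Xi(u)\rangle-A\big),\qquad\zeta=\eta+o(1),\quad A=|\eta|^2/2+o(1),$$
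uniformly for bounded $\eta$. The terms are as follows.

- For Dirichlet weights, $\zeta=\eta$ and $\Xi_j=\sqrt{nP_j}\log(u_j/P_j)$. Here $A=\sum_j[\log\Gamma(n_j)-\log\Gamma(nP_j)-(n_j-nP_j)\log(nP_j)]$.
- For multinomial weights, $\zeta$ is the projection onto $\Omega$ of $(\sqrt{nP_j}\log(n_j/(nP_j)))_j$, and $\Xi_j=\sqrt{n/P_j}\,(u_j-P_j)$. Here $A=-\sum_jnP_j\log(n_j/(nP_j))$.

Hence $W_n=e^{-2A}G_n(\zeta)$, where
$$G_n(\zeta)=\iint\mathbb E_{\text{seeds}}[U_n]\,e^{\langle\zeta,\Xi(u)+\Xi(u')\rangle}k_0(du)\,k_0(du').$$
This is a Laplace transform of a positive measure. It is convex, and $|G_n(\zeta+i\zeta')|\le G_n(\zeta)$ wherever it is finite.

Every ball in $\Omega$ has positive limiting probability. So for each $\zeta\in\Omega$ there are deterministic $\zeta_n\to\zeta$ along which $G_n(\zeta_n)$ is asymptotically between $a$ and $b$ times $e^{|\zeta|^2}V(P_{\mathcal H}\zeta)$. Apply this to the vertices of large simplices. By convexity, $G_n$ is eventually bounded on each ball.

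Montel's theorem gives an entire subsequential limit $G$ obeying the same bounds. The function $\psi(s)=e^{-|z|^2-2s\langle z,e\rangle-s^2}G(z+se)$ satisfies (4) with $c=1$. ∎

### A.4 Proof of Theorem 3.1

**Lemma A.4.** *If the conclusion of Lemma A.3 holds with $a=b=1$, then $\mu$ is flat on a subspace of dimension $\kappa$.*

*Proof.* We first establish the identity
$$\log F(z)=\mathbb E\log F(z+Z)-\frac12\int_0^1\mathbb EV(z+\sqrt r\,Z)\,dr.\tag{5}$$
Choose $e_1,e_2,\ldots\in\mathcal H$ forming an orthonormal basis of its completion. The Laplacian of $\log F$ in the first $j$ directions is $V^{(j)}(z)=\sum_{i\le j}\mathrm{Var}_{\nu_z}\langle e_i,h\rangle$. The heat equation gives (5) with $V^{(j)}$ and $Z^{(j)}=\sum_{i\le j}Z[e_i]e_i$ in place of $V$ and $Z$.

The martingale $Z^{(j)}$ converges to $Z$ in $C(\mathcal K)$, and its maximal norm is square integrable. By Dini's theorem, $V^{(j)}\uparrow V$ uniformly on compact sets. Dominated convergence, using (1), proves (5).

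Set $z=se$ in (5). By the Cameron–Martin formula, the first term is $\mathbb E[e^{sZ[e]-s^2/2}\log F(Z)]$, which is entire in $s$. The second term is entire by (4) and (1). So $s\mapsto\log F(se)$ extends to an entire function $\Psi$.

The identity theorem gives $F(se)=e^{\Psi(s)}$ on $\mathbb C$. Therefore
$$\mathrm{Re}\,\Psi(s)\le\log F\big((\mathrm{Re}\,s)e\big)\le C(1+|s|)^2.$$
By the Borel–Carathéodory inequality, $\Psi$ is a polynomial of degree at most two. Thus $\langle e,h\rangle$ is Gaussian under $\nu_0$ for every $e\in\mathcal H$, and $\nu_0$ is a Gaussian measure on the completion.

Its support $E$ is a closed affine subspace of the locally compact cone $\mathcal C$, so it is finite-dimensional. It contains zero because $\mu(|h|\le t)=t^\kappa>0$. On $E$, the measure $\mu$ has density proportional to $\exp(\langle v,h\rangle-\langle h,Mh\rangle)$, for a vector $v$ and a symmetric operator $M$. Letting $t\to0$ gives $\dim E=\kappa$.

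If $M$ had a negative eigenvalue, or $v$ had a nonzero component in $\ker M$, the mass of large balls would grow at least exponentially. So neither occurs, and the density is bounded. If $M\ne0$, it also vanishes at infinity along almost every ray, giving $\mu(|h|\le t)=o(t^\kappa)$. Hence $M=0$ and $v=0$. ∎

**(1) implies (2).** For each tangent measure, apply equation (2) and Lemmas A.3 and A.4.

**(3) implies (2).** By equation (2) and continuity, $V$ is constant on $\mathcal S$. Lemma A.4 applies.

**(2) implies (1) and (3).** Suppose that $\mu$ is flat on a space with orthonormal basis $e_1,\dots,e_\kappa$. Every score that occurs is linear on this space. Thus $m(z)=\sum_jz(e_j)e_j$, $V=\kappa$, and $D_x=V_x=\sum_jQ_x(e_j)$. Equations (2) and (3) prove the claims along each subsequence on which $\mu_n$ converges, and hence along the whole sequence.

Finally, suppose that $I_b(x)/I(x)\to1$ in probability for every $x$. Then $n(I_b(x)-I(x))\to0$ in probability by equation (2). For type F, condition (1) follows by summation. For type S, restrict to the event that the unit-weight $R_w$ is at most a large constant. There $nI(x)$ is uniformly bounded, so uniform integrability gives condition (1). ∎

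### A.5 Proof of Theorem 3.2

Here $\mathcal S=\mathcal H$, $m=\nabla\log F$ and $V=\mathrm{div}\,m$. Since $\kappa>0$, we have $V>0$. Comparing the limits of $\mu_n$ and $\mu_{\lfloor n/t^2\rfloor}$ gives the homogeneity relation $\mu(tA)=t^\kappa\mu(A)$. Conditions (2) and (3) are equivalent because $2n\bar I$ converges in law to $V(Z)$ and $Z$ has full support.

**(1) implies (2).** Apply Lemma A.3 with $a=1/M$ and $b=M$. Expanding the second inequality in (4) at $t=0$ gives $(\log\psi)''\ge-2c$. Hence
$$V(z)\le C\big(V(z+u)+V(z-u)\big)\qquad(|u|\le1).$$
Average over the unit ball and apply the divergence theorem. For some unit $e$,
$$V(z)\le C\langle e,m(z+e)-m(z-e)\rangle.$$
By convexity, this inner product is at most $\log F(z+2e)+\log F(z-2e)-2\log F(z)$. Therefore, for every $h_*\in\mathcal H$,
$$V(z)\le C\log\int e^{2|h-h_*|}\,d\nu_z.\tag{6}$$

Let $z'$ minimize $\frac12|z'-\sqrt2z|^2+\log F(z')$, so that $z'+m(z')=\sqrt2z$. Monotonicity of $m$ gives $|z'|\le\sqrt2|z|+|m(0)|$.

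Let $\tilde\nu$ be the image of $\nu_{z'}$ under multiplication by $\sqrt2$. It has mean $h_*=\sqrt2\,m(z')$ and total variance $r_*^2=2V(z')$. By homogeneity, its density relative to $\mu$ is proportional to $\exp(\langle z',h\rangle/\sqrt2-|h|^2/4)$. Our choice of $z'$ thus gives
$$\nu_z(dh)\propto e^{-|h-h_*|^2/4}\,\tilde\nu(dh).$$
The normalizing constant is at least $e^{-r_*^2/4}$ by Jensen's inequality. It follows that $\nu_z(|h-h_*|>r_*+s)\le e^{-s^2/4}$ for $s\ge0$. The integral in (6) is then at most $Ce^{2r_*}$. So, for a constant $C_1\ge1$,
$$1+V(z)\le C_1\sqrt{1+V(z')}.$$
Iterating $j$ times gives $1+V(z)\le C_1^2(1+V(z_j))^{2^{-j}}$, where $|z_j|$ grows at most exponentially in $j$. By the bound (1), the last factor tends to one. Thus $V\le C_1^2$.

**(2) implies (1).** Suppose that $V\le\Lambda$. Fix $z$ and a unit $e$, and let $A=\langle e,h-m(z)\rangle$ under $\nu_z$. Every exponential tilt of $A$ has variance at most $\Lambda$.

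Take $r\ge8\sqrt\Lambda$ with $\mathbb P(A>r)>0$. Choose $t$ so that the tilt by $e^{tA}$ has mean $r/2$. Then $t\ge r/(2\Lambda)$. By Chebyshev's inequality, this tilt gives mass at least $3/4$ to $[r/4,3r/4]$. Hence $\mathbb Ee^{tA}\le\frac43e^{3tr/4}\,\mathbb P(A\ge r/4)$, and
$$\mathbb P(A>r)\le\tfrac43e^{-tr/4}\,\mathbb P(A\ge r/4)\le Ce^{-r^2/(8\Lambda)}V(z).$$
Apply this to an orthonormal basis and its negatives. Together with Jensen's inequality for the normalizing constant, it gives, for $|u|\le1$,
$$V(z+u)\le\int|h-m(z)|^2e^{|h-m(z)|}\,d\nu_z\le CV(z).$$
Chaining unit steps shows that $V(z+u)/V(z)$ lies between $C^{-1-|u|}$ and $C^{1+|u|}$ for every $u$. The operator norm of $\nabla m$ is at most $V$, so
$$|m(z+u)-m(z)|^2\le\Lambda|u|^2C^{1+|u|}V(z).$$
Consequently,
$$\mathbb EV(z+Z')+\mathbb E|m(z+Z')-\mathbb Em(z+Z')|^2$$
lies between two positive constant multiples of $V(z)$. By equations (2) and (3), BayesBag achieves a constant factor.

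**Nonconvex support.** Let $S$ be the support of $\mu$, which is a closed cone. For an exponential family whose Laplace transform is finite everywhere, the mean map is onto the relative interior of the convex hull of the support [15, Theorem 3.6]. If $S$ is not convex, this relative interior contains some $h\notin S$. Choose $z_t$ with $m(z_t)=th$. Then $V(z_t)\ge t^2\,\mathrm{dist}(h,S)^2\to\infty$. ∎

### A.6 Proofs for Section 4

**Proposition 4.1.** The function $\theta\mapsto|f_\theta-f_0|^2$ is analytic. By [3, Theorem 7.1], the prior mass of its sublevel sets is regularly varying at zero with index $\lambda$. This is Assumption 2.

Let $\|\cdot\|_*$ be the Sobolev norm of order $d+2$ on $\mathcal X\subset\mathbb R^d$, and put $g_\theta=f_\theta-f_0$. We claim that $\|g_\theta\|_*\le C|g_\theta|$. Otherwise, the semianalytic set
$$\{(\theta,s)\in\Theta\times[0,1]:|g_\theta|^2<s\|g_\theta\|_*^2\}$$
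has a limit point with $s=0$. The curve selection lemma gives an analytic arc $(\theta(t),s(t))$ that starts at this point and lies in the set for $t>0$. Along it, $g_{\theta(t)}=t^j(g+O(t))$ in Sobolev norm, with $g\ne0$. The ratio $|g_{\theta(t)}|/\|g_{\theta(t)}\|_*$ then has a positive limit, contradicting $s(t)\to0$.

The normalized directions are therefore bounded in $C^j(\mathcal X)$ for some $j>d/2$. Their uniform closure is compact and Donsker [14, Corollary 2.7.2]. ∎

**Proposition 4.2.** Let $\Phi_l$ be the $N$-row matrix of activations at layer $l$, with $\Phi_0$ the input matrix. Put $k_l=(L+1-l)k$, and let $s_l$ be the $k_l$-th largest singular value of $\Phi_l$. We first show that
$$\mathbb E[s_l^{-k}\mid\Phi_{l-1}]\le Cs_{l-1}^{-k}.\tag{7}$$

Among the first $k_l$ columns of $\Phi_l$, let $\delta_j$ be the distance of column $j$ from the span of the others. Then $s_l\ge k_l^{-1/2}\min_j\delta_j$. Column $j$ equals $D[\Phi_{l-1},\mathbf 1]u$, where $u$ is standard normal and independent of the other columns. The matrix $D$ is one of the $2^N$ diagonal matrices with entries in $\{1,\beta\}$.

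Let $P$ project off the other $k_l-1$ columns. For each fixed $D$, the matrix $PD[\Phi_{l-1},\mathbf 1]$ has at least $k_{l-1}-k_l+1=k+1$ singular values of size at least $\beta s_{l-1}$. Since $\mathbb E\chi_{k+1}^{-k}<\infty$, summing over $D$ and $j$ proves (7).

As $s_0>0$, we obtain $\mathbb E\Delta^{-1}<\infty$, where $\Delta^2$ is the Gram determinant of $\Phi_L$ in the Fisher inner product. Given $\Phi_L$, the correction $\Phi_La$ is Gaussian on the range of $\Phi_L$. Its density is largest at zero, where it equals $(2\pi)^{-k/2}\Delta^{-1}$. Dominated convergence gives $\kappa=k$ and the unique tangent measure
$$\mu\propto\mathbb E\big[\Delta^{-1}\,\mathrm{Leb}_{\mathrm{range}\,\Phi_L}\big].$$

*Part 1.* The span of the support $S$ of $\mu$ contains the columns of $\Phi_L$ for almost all hidden parameters, and so for all of them by continuity. These columns include the vectors $\sigma(t(\cdot)+b)$, for all $b\in\mathbb R$ and some $t$ that is injective on $\mathcal X$. Such vectors span $\mathbb R^N$, because their coordinates have kinks at distinct values of $b$. Since $N>k$, the measure $\mu$ is not flat.

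*Part 2.* The set $S$ lies in the closure of the cone of all corrections. That closure is semialgebraic and has dimension less than $N$. Since $S$ is a symmetric cone spanning $\mathbb R^N$, it cannot be convex.

*Part 3.* The first layer can have columns spanning $\mathbb R^N$, and $\sigma$ is a bijection. The network can therefore realize every vector of log-odds. Take $\mathcal K$ to be the whole unit sphere. On $R_w\le n^{1/8}$, the Hessian estimate in Lemma A.1 shows that the weighted MLE has $h=Z_w+o(|Z_w|)$. The argument for equation (3) gives $2n\bar I_b\to N$ in probability.

Differentiating the homogeneity relation gives $\int|h|^2d\nu_z=\kappa+\langle z,m(z)\rangle$. Gaussian integration by parts gives $\mathbb EV(Z)=\mathbb E\langle Z,m(Z)\rangle$. Together these yield $\mathbb E|m(Z)|^2=\kappa=k$, so $\mathbb EV(Z)\le\sqrt{Nk}$ by the Cauchy–Schwarz inequality. Finally, equation (2) and Markov's inequality give
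$$\limsup_n\mathbb P(\bar I_b/\bar I\le t)\le\mathbb P\big(V(Z)\ge N/t\big)\le t\sqrt{k/N}.\qquad∎$$
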